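\documentclass[aps,prl,twocolumn]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\EV}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\C}{\mathcal E}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Inductive quantum learning without a classical hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum training set cannot be copied, and using it disturbs it. It is known that a learner who treats its test instances independently can, in the limit of many instances, do no better than to measure the training set and keep a classical rule. We show that a quantum training set can nevertheless serve exponentially many quantum test instances. Any protocol that labels one instance can be turned into a protocol that labels $n$ instances, one at a time, from a number of copies of the training set and of each instance that is polylogarithmic in $n$. Each label reproduces the original protocol to within $\epsilon$ in diamond norm, whatever the other instances are. For programmable state discrimination, this gives a reusable learner that needs exponentially fewer examples than any learner that measures first. We also prove that neither the tolerance $\epsilon$ nor the extra copies of the test instances can be dropped. The main tool is an online shadow tomography theorem in which the questions are themselves unknown quantum states.
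\end{abstract}

\maketitle

A trained classifier is useful because it can be applied many times. With classical data this costs nothing. With quantum data it conflicts with a main source of quantum advantage. Keeping the data coherent, instead of measuring it in advance, can save exponentially many samples~\cite{ALL,GMD,LTHC}. But such data cannot be cloned~\cite{WZ} and it degrades with use~\cite{BRST}, so the advantage might be expected to last for only a few predictions.

Monr\`as, Sent\'is and Wittek gave this conflict a precise form~\cite{MSW}. They identified inductive learning with a non-signalling condition: no label may depend on the other test instances. They proved that, as the number $n$ of instances grows, every non-signalling learner is matched by a \emph{measure-first} learner, which measures the training set and then handles each instance using only the outcome. The obstacle they isolated is that applying a single-instance protocol to every instance seems to require a fresh training set each time. However, their error bound is proportional to the dimension of the training set, so it takes effect only when $n$ is exponential in the number of training qubits. This leaves open how many instances a quantum training set can actually serve before it has to be replaced by a classical rule.

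In this Letter we show that the answer is exponentially many, for every learning protocol with a small label space. Two allowances are needed. Non-signalling is required to hold only to accuracy $\epsilon$, and each test instance is supplied in polylogarithmically many copies. Multi-copy instances are customary in quantum template matching and programmable discrimination~\cite{SC,SBCM}. The resulting learner answers each instance before it sees the next, and it cannot be sabotaged by the other instances, even if they are entangled.

It follows that the asymptotic equivalence between inductive and measure-first learning conceals an exponential gap in sample complexity. We also show that both allowances are necessary: without either of them, a programmable discriminator in high dimension serves only polynomially many instances.

\emph{Classical test instances}.
Let $M$ be an observable on a training system $\A$ and a test system $\X$, with $\|M\|\le1$. We regard $\tr[M(\rho\otimes\sigma)]$ as the prediction made on the test state $\sigma$ from the training state $\rho$. Suppose first that the learner is given a classical description of each test state. Its task is then online shadow tomography~\cite{Aaronson,AR,BO,COPW}.

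The standard solution keeps a classical guess for $\rho$, predicts from the guess, and uses the copies of $\rho$ only to check the prediction. A check that passes does almost no damage. A check that fails improves the guess, and this can happen only $O(\epsilon^{-2}\log d_A)$ times, where $d_A$ is the dimension of $\A$~\cite{ACHKN}. The guess absorbs all the wear, and being classical, it never wears out.

This method is unavailable when the test states are unknown. If $M$ is the swap operator in dimension $d$, no useful classical guess can be extracted from $\poly(\log d)$ copies. A quantum guess, in turn, wears out like the training set that it is meant to protect.

\emph{Quantum test instances}.
As in Ref.~\cite{MSW}, a learning protocol is a channel $\Q$ from a training register and $n$ test registers to $n$ label registers. We call it \emph{sequential} if it outputs each label before receiving the next test register.

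\begin{definition}\label{def:ns}
A protocol $\Q$ is $\epsilon$-non-signalling, with marginal $\Lambda$, if for every $i$
\begin{equation}
\left\|\tr_{\Y_{\neq i}}\circ\,\Q-\Lambda\circ\tr_{\X_{\neq i}}\right\|_\diamond\le\epsilon .
\end{equation}
Here $\Lambda$ is a channel from the training register and one test register to one label.
\end{definition}

For $\epsilon=0$ this is the condition of Ref.~\cite{MSW}, after symmetrization over the instances. For any data and any risk observable $S$, the expected risks of $\Q$ and $\Lambda$ differ by at most $\epsilon\|S\|$.

Given a channel $\Lambda:\A\otimes\X\to\Y$, let $\Lambda^{(m,k)}$ be the channel that applies $\Lambda$ to one of $m$ training systems and one of $k$ test systems, both chosen uniformly at random. It maps $\rho^{\otimes m}\otimes\sigma^{\otimes k}$ to $\Lambda(\rho\otimes\sigma)$. Throughout, $n\ge2$, $d_A\ge2$ and $0<\epsilon,\delta\le1/2$.

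\begin{theorem}[Main result]\label{thm:main}
For every channel $\Lambda:\A\otimes\X\to\Y$ and all $n$ and $\epsilon$, there are integers
\begin{equation}
m,k\le\poly(\log n,\log d_A,d_Y,1/\epsilon)
\end{equation}
and a sequential protocol $\Q:\A^{\otimes m}\otimes(\X^{\otimes k})_{1:n}\to\Y_{1:n}$ that is $\epsilon$-non-signalling with marginal $\Lambda^{(m,k)}$.
\end{theorem}

The polynomial is universal, and the dimension of $\X$ does not enter. The same construction makes all $n$ predictions accurate at once, even against an adaptive adversary. Let the adversary have a quantum memory and prepare each test register after seeing the earlier outputs. Call round $i$ \emph{honest} if the adversary chooses a state $\sigma_i$ and submits $\sigma_i^{\otimes k}$, uncorrelated with everything else. The learner is told neither $\sigma_i$ nor which rounds are honest.

\begin{theorem}[Shadow tomography with quantum questions]\label{thm:shadow}
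Let $\|M\|\le1$, $q=\ln d_A$ and $\ell=\ln(n/\epsilon\delta)$. There is a sequential protocol with
\begin{equation}
m=O(q^4\ell^{12}/\epsilon^{10}),\qquad k=O(q^5\ell^{15}/\epsilon^{12})
\end{equation}
and real outputs $y_1,\dots,y_n$ with the following property. For every training state $\rho^{\otimes m}$ and every adversary, with probability at least $1-\delta$, every honest round satisfies $|y_i-\tr[M(\rho\otimes\sigma_i)]|\le\epsilon$.
\end{theorem}

The proofs are in the Supplemental Material. Their idea is to let the test instances protect the training set. The first step shows that a substitute for the training state can be made from earlier test instances, without learning anything classical about them.

\begin{lemma}\label{lem:regret}
For every $R\ge1$ there are channels $\Gamma_r^s:\X_{1:r-1}\to\A$, for $1\le r\le R$ and $s\in\{\pm1\}^R$, such that $\Gamma^s_r$ depends only on $s_1,\dots,s_{r-1}$ and, for every $s$,
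\begin{equation}\label{eq:regret}
\frac1R\sum_{r=1}^R s_r\big[M_{AX_r}-(\Gamma_r^s\otimes\id_{X_r})^*(M)\big]\le\sqrt{\frac{8q}{R}}
\end{equation}
as operators on $\A\otimes\X_{1:R}$.
\end{lemma}

Here $*$ denotes the adjoint, and $\Gamma_1^s$ prepares a fixed state. If $s_r$ is the direction in which the $r$th substitute errs, Eq.~\eqref{eq:regret} says that the substitutes cannot make $R$ significant errors. Crucially, each substitute is again a state of $\A$, so it can be protected by a substitute of its own.

We therefore stack about $\log_2n$ levels, with the true training set at the top. A prediction travels upwards, and each level checks it and corrects it if necessary. Each level learns to imitate the one above, and level $j$ is rebuilt from scratch at least every $2^j$ rounds. A state held at level $j$ then outlives at most two learning periods of level $j-1$, and so makes at most $2R$ corrections. The remaining step shows that the damage done by a sequence of checks is governed by the number of bits needed to list the corrections, even on entangled inputs.

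\emph{An exponential advantage}.
Consider programmable discrimination of two unknown pure states $\psi_0,\psi_1$ in dimension $d$, with $|\langle\psi_0|\psi_1\rangle|^2\le1/2$. The training set is $\psi_0^{\otimes t}\otimes\psi_1^{\otimes t}$. Each test instance is $\psi_y^{\otimes k}$ for an independent uniform bit $y$, so $t=k$ means one example per class. The risk is the expected fraction of wrong labels, for the worst pair of states.

\begin{theorem}\label{thm:sep}
For this problem with $n$ test instances:

(a) A sequential $\epsilon$-non-signalling protocol attains risk at most $\epsilon$ with $t=k=\poly(\log n,\log d,1/\epsilon)$.

(b) Every measure-first protocol has risk at least $\frac12-\frac{tk}{2d}-2^{1-d}$.

\noindent Suppose that $d>3072\,tk$ and that some $\epsilon$-non-signalling protocol, sequential or not, has risk at most $1/8$.

(c) If $\epsilon\le1/8$, then $n\le256\,(8tk)^{3k}$.

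(d) If $\epsilon\le1/(8\sqrt k)$, then $n=O(t^4k^4)$.
\end{theorem}

Take $n=d=2^\nu$ and a constant $\epsilon$. By (a), one example per class, of $\poly(\nu)$ qubits, is enough to label $2^\nu$ instances. By (b) and (d), measure-first learners and exactly non-signalling learners need $2^{\Omega(\nu)}$ such examples. By (c), polylogarithmic $t$ and $k$ force $k=\Omega(\log n/\log\log n)$.

\emph{Discussion}.
Theorem~\ref{thm:main} is consistent with the theorem of Ref.~\cite{MSW}, which concerns exact non-signalling as $n\to\infty$ with all dimensions fixed. It shows that, once a small tolerance is allowed, that limit can be postponed exponentially. Parts (c) and (d) of Theorem~\ref{thm:sep} show that $k$ must grow with $n$, and polynomially with $1/\epsilon$. The dependence on $d_Y$ must be polynomial too, since the case where $\Lambda$ outputs its training system is universal cloning~\cite{KW}.

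The closest earlier results are in shadow tomography. For test states fixed in advance, one can apply them to $\rho\otimes\sigma_1\otimes\dots\otimes\sigma_n$. The dimension-free protocols of Jeronimo, Huang and Liu~\cite{JHL} (see also~\cite{GPSTW}) then use polylogarithmically many copies. However, they measure all the instances jointly, and their guarantee assumes that every register holds independent copies. The online protocols of Chen, O'Donnell, Pelecanos and Wright~\cite{COPW} use of order $\sqrt n$ copies on this state, because its dimension is exponential in $n$. A quadratic lifetime also appears in the work of Sinha~\cite{Sinha} and for quantum reference frames~\cite{BRST}. To our knowledge, nothing better than $\sqrt n$ was known for questions that arrive one at a time as quantum states. Bounds of the type of Theorem~\ref{thm:sep}(b) are known~\cite{ALL}, and Refs.~\cite{GMD,LTHC} give other separations between coherent and measurement-based protocols. What is new here is that the advantage survives exponentially many uses.

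Several tools are borrowed. Checking a learned guess against the data goes back to Refs.~\cite{HR,AR}, and our checks use the logistic measurements of Ref.~\cite{COPW}, with a different analysis. Counting short transcripts is a method of adaptive data analysis~\cite{Dwork}. Lemma~\ref{lem:regret} is a fully quantum counterpart of the regret bound of Ref.~\cite{ACHKN}. Its proof combines the chain rule, recovery maps and minimax, in the spirit of Refs.~\cite{BH,FR,JHL}. The rebuilding schedule resembles that of hierarchical oblivious memory~\cite{GO}.

\emph{Outlook}.
Reference~\cite{MSW} calls for a quantum theory of risk bounds, and Lemma~\ref{lem:regret} supplies one for hypotheses that have no learnable classical description. Regard the states of $\A$ as programs for $\Lambda$, and let $\|S\|\le1$. Apply the lemma to labelled examples, with $M=-(\Lambda\otimes\id)^*(S)$, all signs positive, and $r$ chosen at random. It shows that $R$ independent examples suffice to prepare a program whose risk is within $\sqrt{8\ln d_A/R}$ of the best. The number of qubits in a hypothesis thus bounds its sample complexity, and Theorem~\ref{thm:main} makes the hypothesis reusable on multi-copy instances.

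Our results concern the number of copies only. The channels of Lemma~\ref{lem:regret} come from a minimax argument, and we do not claim that they are efficient. The exponents in Theorem~\ref{thm:shadow} are large, and we have not optimized them. It remains open to find the true exponents, and to find an efficient protocol for the swap test.

\clearpage
\onecolumngrid
\appendix

\section{Supplemental material: Proof of the main result}

All systems are finite-dimensional, logarithms are natural unless marked otherwise, and $\|\cdot\|$ is the operator norm. We first state two lemmas on sequences of measurements. We then define the protocol and prove Theorems~\ref{thm:shadow} and~\ref{thm:main}. Lemmas~\ref{lem:regret}--\ref{lem:false} are proved in the next section.

\emph{Comparisons}.
Fix $\beta\ge4$ and an integer $m\ge3\beta^2$. Consider a system made of $m$ tensor factors, called \emph{columns}, and possibly one further factor. An \emph{average} is an operator $O=\frac1m\sum_{c=1}^mO_c$, where $O_c$ is Hermitian, acts on column $c$, and satisfies $\|O_c\|\le1$. Negatives and convex combinations of averages are averages. For real $a$, let
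\begin{equation}
K(O,a)=\big(\openone+e^{-\beta(O-a)}\big)^{-1/2}.
\end{equation}
The \emph{comparison} ``$O\ge a$?'' is the measurement with Kraus operator $K(O,a)$ for ``yes'' and $K(-O,-a)$ for ``no''. A \emph{record} is any finite product of such Kraus operators, whose averages need not commute. A record \emph{asserts} $O\ge a$ if it has a factor $K(O,a')$ with $a'\ge a$, or if $a\le-1$.

The following bounds do not depend on the length of the record.

\begin{lemma}\label{lem:record}
Let $K$ be a record and $O$ an average.
\begin{enumerate}
\item $\|e^{\beta O/2}Ke^{-\beta O/2}\|\le1$.
\item If $K$ asserts $O\ge a$, then $K^\dagger K\le e^{\beta(O-a)}$ and $K^\dagger e^{-\beta(O-a)}K\le\openone$.
\end{enumerate}
\end{lemma}

As a result, a record is unlikely if its assertions together imply something that was false before the measurements began.

\begin{lemma}\label{lem:false}
Let a record $K$ assert $O^{(r)}\ge a_r$ for finitely many $r$. Put $O=\sum_rw_rO^{(r)}$ and $a=\sum_rw_ra_r$, where $w$ is a probability vector. Let $\C=\C_1\otimes\dots\otimes\C_m\otimes\id$, where $\C_c$ is a channel whose output is column $c$, and suppose that $\C_c^*(O_c)\le h\openone$ for all $c$. Then, for every $\omega\ge0$,
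\begin{equation}
\tr[K\,\C(\omega)K^\dagger]\le2e^{-\beta(a-h)/2}\,\tr\,\omega .
\end{equation}
\end{lemma}

\emph{The protocol}.
Given $M,n,\epsilon,\delta$, set
\begin{gather}
L=\lceil\log_2n\rceil,\qquad \eta=\lceil2(L+1)/\epsilon\rceil^{-1},\qquad\theta_j=(j+1)\eta,\qquad R=\lceil32q/\eta^2\rceil,\qquad G=\eta\mathbb Z\cap[-1,1],\nonumber\\
T=(5n|G|)^{3R^2},\qquad\beta=\frac8\eta\ln\frac{6nLT}{\delta},\qquad m=\lceil3\beta^2\rceil,\qquad k=m(L+1+LR).
\end{gather}
Then $R=O(q\ell^2/\epsilon^2)$ and $\beta=O(q^2\ell^6/\epsilon^5)$, which gives the values of $m$ and $k$ in Theorem~\ref{thm:shadow}. We will use that $\eta\le\theta_L\le\epsilon/2$ and $\sqrt{8q/R}\le\eta/2$. Whenever $a-h\ge\eta/4$, the factor in Lemma~\ref{lem:false} is at most
\begin{equation}
p_0:=2e^{-\beta\eta/8}=\frac{\delta}{3nLT}.
\end{equation}

There are levels $j=0,\dots,L$. Each holds a \emph{model}, consisting of one system $\A$ in each column. The model of level $L$ is the training register, with its $m$ systems assigned to the columns in uniformly random order. It is never replaced. Each level $j<L$ also keeps a list of past rounds, each with a sign. The rounds between two consecutive emptyings of this list form an \emph{epoch} of level $j$. Initially the lists are empty, and these levels hold the fixed state $\Gamma_1$ in every column. Round $i$ has four steps.

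\begin{enumerate}
\item \emph{Assignment.} Distribute the $k$ test systems uniformly at random over the following slots. In each column, every level has one slot, its \emph{probe}, and every level $j<L$ has $R$ further slots, its \emph{spares}. Let $H_{j,i}$ be the average whose $c$th term is $M$ acting on the model and the probe of level $j$ in column $c$.

\item \emph{Checks.} Start from $v=0$. For $j=0,\dots,L$, level $j$ checks $v$ as follows. For $s=+1$ and then $s=-1$, it asks ``$sH_{j,i}\ge sv+\theta_j$?''. If both answers are no, $v$ is unchanged. At the first yes, the level raises an \emph{alarm} of sign $s$ and finds a new value. To do so it asks ``$H_{j,i}\ge u$?'' for $u=-1+\eta,-1+2\eta,\dots,1$, stopping at the first no. It sets $v$ to the last $u$ that received a yes, or to $-1$ if there was none.

\item \emph{Output.} If, for some $j<L$, level $j+1$ has now raised $R$ alarms in the current epoch of level $j$, then \emph{abort}: output $0$ in this and all later rounds, and do nothing else. Otherwise output $y_i=v$.

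\item \emph{Update.} For $j=L-1,\dots,0$, proceed as follows. If $2^j$ divides $i$, or if the model of level $j+1$ has just been replaced, empty the list of level $j$. Otherwise, if level $j+1$ raised an alarm in this round, append round $i$ and the sign of that alarm to the list, and keep the level-$j$ spares of this round. In either case, replace the model of level $j$: if the list now has $r-1$ entries, with signs $s_1,\dots,s_{r-1}$, apply $\Gamma_r^s$ in each column to the $r$th level-$j$ spares of the listed rounds.
\end{enumerate}

No spare is used twice, since $r$ increases within an epoch and never exceeds $R$. We will need two further properties.

(P1) If the check of level $j$ returns $v$, its record asserts $sH_{j,i}\ge sv-\theta_j$ for both signs $s$. Without an alarm, these assertions are the two answers no. After an alarm, the search asserts $H_{j,i}\ge v$ and $-H_{j,i}\ge-v-\eta$. At $v=-1$ or $v=1$, the corresponding assertion holds by the convention for $a\le-1$.

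(P2) Every model raises at most $2R$ alarms. At level $0$, a model lasts for one round. At level $j\ge1$, it lives within one block of rounds $b2^j+1,\dots,(b+1)2^j$, and this includes $j=L$ because $n\le2^L$. While it lives, level $j-1$ can start a new epoch only at the midpoint of the block. Each of the resulting two epochs contains at most $R$ alarms of level $j$.

\emph{Postponing the checks}.
The \emph{result} of a check is either ``no alarm'', or the sign of the alarm together with the new value. Fix one or two levels and an interval of rounds. A \emph{transcript} $\tau$ prescribes the results of all checks at those levels in those rounds. It is specified by its list of alarms, and the number of lists with at most $3R^2$ alarms is at most $(4n|G|+1)^{3R^2}\le T$.

The \emph{$\tau$-simulation} is the experiment in which those checks are not performed, and their results are read from $\tau$ instead. Everything else, including the adversary, runs as usual until the checks of the last round of the interval are over. Used systems are set aside, and stay in their columns. Let $e$ be the history of the simulation, that is, the results of the checks actually performed and the classical choices of the adversary. Let $\omega_e$ be the final unnormalized state, averaged over the random assignments. Then $\sum_e\tr\,\omega_e=1$.

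The pair $(\tau,e)$ determines the thresholds and outcomes of all the omitted comparisons, and hence a record $K_{\tau,e}$. Once in place, a model or a probe is acted on only by the checks of its own level. The omitted Kraus operators can therefore be moved to the end, keeping their order. So, in the real experiment,
\begin{equation}\label{eq:postpone}
\Pr[\tau,e]=\tr[K_{\tau,e}\,\omega_eK_{\tau,e}^\dagger].
\end{equation}

\begin{lemma}\label{lem:abort}
For every adversary, and every initial joint state of the adversary and the training register, the protocol aborts with probability at most $\delta/3$.
\end{lemma}

\begin{proof}
Suppose that the abort is caused by an epoch of level $j$ that began in round $i_0$. Let $\tau$ be the transcript of levels $j$ and $j+1$ from round $i_0$ to the abort. Level $j$ uses $R$ models in this epoch, so by (P2) the transcript has at most $2R^2+R\le3R^2$ alarms. It ends with its last alarm. There are thus at most $nLT$ possible triples $(j,i_0,\tau)$, and it suffices to bound the probability of each by $p_0$.

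Fix a triple, and a history $e$ of the $\tau$-simulation that is consistent with this event. Let level $j+1$ raise its alarms in rounds $i_1<\dots<i_R$, with signs $s_1,\dots,s_R$. Let $v_r$ be the value that it receives from level $j$ in round $i_r$. By the definition of an alarm and by (P1), $K_{\tau,e}$ asserts
\begin{equation}
s_rH_{j+1,i_r}\ge s_rv_r+\theta_{j+1}\qquad\text{and}\qquad -s_rH_{j,i_r}\ge-s_rv_r-\theta_j .
\end{equation}
The uniform combination of these $2R$ assertions has
\begin{equation}
O=\frac1{2R}\sum_{r=1}^Rs_r\,(H_{j+1,i_r}-H_{j,i_r}),\qquad a=\frac\eta2 .
\end{equation}
The model of level $j+1$ is the same throughout the epoch. The model of level $j$ in round $i_r$ was made by $\Gamma_r^s$ from the $r$th spares of rounds $i_1,\dots,i_{r-1}$.

In each column, call the following $R+2$ systems of round $i_r$ \emph{reserved}: the probes of levels $j$ and $j+1$, and the spares of level $j$. A uniformly random assignment stays uniform if we follow it by independent random permutations of the reserved systems, one for each column and each $r$. We may therefore insert such permutations. In the simulation, the reserved systems then undergo nothing but these permutations and the preparation of the $R$ models of level $j$, and those models are never touched. We postpone these operations too. This gives $\omega_e=\C(\omega_e')$ for some $\omega'_e\ge0$, where $\C_c$ performs the permutations and prepares the $R$ models in column $c$.

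Pull $O_c$ back through the preparation of the models. Each of its terms then involves at most one reserved system from each round $i_r$. After averaging over the permutations, $\C_c^*(O_c)$ is therefore one half of the left-hand side of Eq.~\eqref{eq:regret}, where $\A$ is the level-$(j+1)$ model in column $c$, averaged over independent uniform choices of $\X_r$ among the reserved systems of round $i_r$. By Lemma~\ref{lem:regret}, $\C_c^*(O_c)\le\frac\eta4\openone$. Lemma~\ref{lem:false} and Eq.~\eqref{eq:postpone} give $\Pr[\tau,e]\le p_0\,\tr\,\omega_e$. Summing over $e$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shadow}]
Fix a round $i$, a sign $s$, and a transcript $\tau$ of level $L$ in rounds $1,\dots,i$. By (P2), there are at most $2nT$ choices to consider. Take a history $e$ in which the protocol has not aborted by the end of round $i$, that round is honest, and $sy_i>h+\epsilon$, where $h=s\,\tr[M(\rho\otimes\sigma_i)]$.

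The simulation never touches the training set or the level-$L$ probes. So in $\omega_e$ the training set and the level-$L$ probes of round $i$ are in the state $(\rho\otimes\sigma_i)^{\otimes m}$, in tensor product with everything else. Let $\C_c$ append $\rho\otimes\sigma_i$ to the rest of column $c$. By (P1), the record asserts $sH_{L,i}\ge a$ with $a=sy_i-\theta_L\ge h+\epsilon/2$. Lemma~\ref{lem:false} gives $\Pr[\tau,e]\le p_0\,\tr\,\omega_e$. Together with Lemma~\ref{lem:abort}, the total failure probability is at most $\delta/3+2nTp_0\le\delta$.
\end{proof}

For Theorem~\ref{thm:main} we need control of arbitrary inputs. Regard the protocol as a measurement on $\A^{\otimes m}\otimes(\X^{\otimes k})_{1:n}$. For a real function $z$ of its outcome, with POVM $\{F_z\}$, write $\hat z=\sum_zzF_z$. Let $\bar M_i$ be the mean of $M$ over all $mk$ pairs formed by a training system and a system of the $i$th test register.

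\begin{lemma}\label{lem:moment}
For every $i$, $\|\hat y_i-\bar M_i\|\le\epsilon+\delta$.
\end{lemma}

\begin{proof}
Fix a sign $s$, and for now fix all the random assignments. Then $H=H_{L,i}$ is an operator on the input space. Let $z=-1$ if the protocol has aborted by the end of round $i$, and let $z=sy_i$ otherwise.

For a transcript $\tau$ of level $L$ in rounds $1,\dots,i$, the $\tau$-simulation is a POVM $\{N_{\tau,e}\}_e$ on the inputs other than the training set and the level-$L$ probes. The real POVM element of $(\tau,e)$ is $K_{\tau,e}^\dagger K_{\tau,e}\otimes N_{\tau,e}$. Without an abort, (P1) and Lemma~\ref{lem:record} give
\begin{equation}
e^{\beta z}K_{\tau,e}^\dagger K_{\tau,e}\le e^{\beta(sH+\theta_L)}.
\end{equation}
We tensor with $N_{\tau,e}$ and sum over $e$ and over the at most $T$ transcripts. The aborted runs add at most $e^{-\beta}\openone\le e^{\beta sH}$, so
\begin{equation}
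\sum_ze^{\beta z}F_z\le(T+1)\,e^{\beta(sH+\theta_L)}.
\end{equation}
The logarithm is operator concave and operator monotone. By the operator Jensen inequality~\cite{Choi},
\begin{equation}
\beta\hat z\le\ln\sum_ze^{\beta z}F_z\le\beta(sH+\theta_L)+\ln(T+1),
\end{equation}
and hence $\hat z\le sH+\epsilon$.

Now average over the assignments, which turns $H$ into $\bar M_i$. The variable $sy_i-z$ is the indicator of an abort by round $i$. Since Lemma~\ref{lem:abort} holds for every input state, the averaged effect of this event is at most $\delta\openone$. Thus $s\hat y_i\le s\bar M_i+\epsilon+\delta$ for both signs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\{P_\alpha\}$, $1\le\alpha\le d_Y^2$, be the standard orthonormal basis of Hermitian operators on $\Y$, for which $\|P_\alpha\|\le1$ and $\|P_\alpha\|_1\le\sqrt2$. Put $M^\alpha=\Lambda^*(P_\alpha)$. Attach a tag register to $\X$, and let $M=\sum_\alpha M^\alpha\otimes|\alpha\rangle\langle\alpha|$. We run the protocol above for this $M$, with $nd_Y^2$ rounds, and with accuracy and failure probability both equal to $\epsilon'=\epsilon/(8d_Y^2)$.

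Each test register is split uniformly at random into $d_Y^2$ equal parts. The systems of part $\alpha$ receive the tag $|\alpha\rangle$ and are submitted as one round. This yields a vector $y=(y_\alpha)$. Let $\tilde y$ be a nearest point, in the maximum norm, of the compact convex set
\begin{equation}
W=\{(\tr[M^\alpha\omega])_\alpha:\ \omega\text{ a state on }\A\otimes\X\}.
\end{equation}
The label that we output is $\sum_\alpha\tilde y_\alpha P_\alpha$. It is a state, because it has the form $\Lambda(\omega)$. This protocol is sequential, and it uses the stated number of copies.

We claim that, for each test register and every input, $\|y-\tilde y\|_\infty\le\epsilon'$ except with probability $\epsilon'$. Fix a transcript $\tau$ of level $L$ up to the last round of this register. Consider a history $e$ without an abort for which the distance exceeds $\epsilon'$. By separation there is a vector $u$ with $\|u\|_1=1$ and $u\cdot y\ge h+\epsilon'$, where $h$ is the largest eigenvalue of $\sum_\alpha u_\alpha M^\alpha$. Combine the level-$L$ assertions (P1) of the $d_Y^2$ rounds, with signs $\mathrm{sgn}\,u_\alpha$ and weights $|u_\alpha|$. The result is an average $O$ with $a=u\cdot y-\theta_L\ge h+\epsilon'/2$.

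The splitting and the assignments together place the systems of the register in their slots uniformly at random. As in Lemma~\ref{lem:abort}, we may therefore write $\omega_e=\C(\omega_e')$, where $\C_c$ randomly permutes the $d_Y^2$ level-$L$ probes of this register in column $c$ and then attaches their tags. Then $\C_c^*(O_c)$ is a mean of copies of $\sum_\alpha u_\alpha M^\alpha$, so it is at most $h\openone$. By Lemmas~\ref{lem:false} and~\ref{lem:abort}, the exceptional probability is at most $Tp_0+\epsilon'/3\le\epsilon'$, as claimed.

Since $|y_\alpha-\tilde y_\alpha|\le2$ always, the claim shows that the expectations of $y_\alpha$ and $\tilde y_\alpha$ differ by at most $3\epsilon'$ on every input. Let $\bar M^\alpha=(\Lambda^{(m,k)})^*(P_\alpha)$. Lemma~\ref{lem:moment}, averaged over the splitting, gives $\|\hat y_\alpha-\bar M^\alpha\|\le2\epsilon'$. Hence $\Delta_\alpha=\hat{\tilde y}_\alpha-\bar M^\alpha$ has norm at most $5\epsilon'$. The difference of channels in Definition~\ref{def:ns} is the map $\omega\mapsto\sum_\alpha\tr[\Delta_\alpha\omega]P_\alpha$. Its diamond norm is at most $\sum_\alpha\|\Delta_\alpha\|\,\|P_\alpha\|_1\le5\sqrt2\,d_Y^2\epsilon'\le\epsilon$.
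\end{proof}

\section{Proofs of Lemmas \ref{lem:regret}--\ref{lem:false} and Theorem~\ref{thm:sep}}

We use three published results.

\begin{theorem}[Recovery~\cite{FR}]\label{thm:FR}
For every state $\omega_{ABC}$ there is a channel $\mathcal R:B\to AB$ such that the squared fidelity between $\omega_{ABC}$ and $\mathcal R(\omega_{BC})$ is at least $e^{-I(A:C|B)}$. In particular, $\|\omega_{ABC}-\mathcal R(\omega_{BC})\|_1\le2\sqrt{I(A:C|B)}$.
\end{theorem}

\begin{theorem}[de Finetti~\cite{CKMR}]\label{thm:dF}
Let $\omega_{A'B_{1:n}}$ be invariant under permutations of the systems $B_i$, which have dimension $d_B$. For $j\le n$, there are a probability measure $dg$ and states $\alpha_g,\phi_g$ such that $\|\omega_{A'B_{1:j}}-\int dg\,\alpha_g\otimes\phi_g^{\otimes j}\|_1\le4d_B^2j/n$.
\end{theorem}

\begin{theorem}[Bombieri's inequality~\cite{BBEM}]\label{thm:B}
For a complex polynomial $P=\sum_\mu c_\mu z^\mu$, let $[P]=\sum_\mu|c_\mu|^2\mu!$. If $P$ and $P'$ are homogeneous, then $[PP']\ge[P][P']$.
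\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let $\omega$ range over states of $\A\otimes\X_{1:R}$ together with classical registers holding $s_1,\dots,s_R$. The expectation in $\omega$ of the left-hand side of Eq.~\eqref{eq:regret} is affine in $\omega$ and affine in the family $(\Gamma_r^s)$. Both range over compact convex sets. By the minimax theorem, it suffices to find a suitable family for each fixed $\omega$.

Write $B_r=(X_r,s_r)$ and $I_r=I(A:B_r|B_{1:r-1})$. By the chain rule, $\sum_rI_r=I(A:B_{1:R})\le2q$. Theorem~\ref{thm:FR} gives a channel $\mathcal R_r:B_{1:r-1}\to AB_{1:r-1}$ that produces $\omega_{AB_{1:r}}$ from $\omega_{B_{1:r}}$ to within $2\sqrt{I_r}$ in trace norm. Let $\Gamma_r^s$ append the signs $s_1,\dots,s_{r-1}$ to its input, apply $\mathcal R_r$, and keep only $A$. The observable $s_rM$ on $AB_r$ has norm at most one, so the $r$th term of Eq.~\eqref{eq:regret} has expectation at most $2\sqrt{I_r}$. Finally, $\frac1R\sum_r2\sqrt{I_r}\le2\sqrt{2q/R}$.
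\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:record}]
For Statement 1 it suffices to treat a single factor. Any factor has the form $K=(\openone+f)^{-1/2}$, with $f=\gamma e^{\beta H}$, $\gamma>0$ and $H$ an average. Put $b=\beta/m\le1/10$. Exponentials of averages factorize over the columns, so
\begin{equation}
\tilde f:=e^{\beta O/2}fe^{-\beta O/2}=f^{1/2}\Big(\bigotimes_cB_c\Big)f^{1/2},\qquad B_c=e^{-bH_c/2}\,e^{bO_c/2}e^{bH_c}e^{-bO_c/2}\,e^{-bH_c/2}.
\end{equation}
With $Z=e^{bH_c}-\openone$, we have
\begin{equation}
\|B_c-\openone\|\le e^b\,\|e^{bO_c/2}Ze^{-bO_c/2}-Z\|\le e^b(e^b-1)^2\le\tfrac32b^2 .
\end{equation}
Hence $\|\bigotimes_cB_c-\openone\|\le e^{3\beta^2/2m}-1\le e^{1/2}-1<1$. The Hermitian part of $\bigotimes_cB_c$ is therefore positive, and so is that of $\tilde f$. This implies $\|e^{-x\tilde f}\|\le1$ for all $x\ge0$. Statement 1 now follows from
\begin{equation}
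e^{\beta O/2}Ke^{-\beta O/2}=\frac1{\sqrt\pi}\int_0^\infty x^{-1/2}e^{-x}\,e^{-x\tilde f}\,dx .
\end{equation}

For Statement 2, let $V=e^{-\beta(O-a)/2}$. We must show that $\|KV\|\le1$ and $\|VK\|\le1$. If $a\le-1$, then $V$ and $K$ are both contractions. Otherwise $K=K''K(O,a')K'$ with $a'\ge a$, and
\begin{equation}
VK=(VK''V^{-1})\,\big(VK(O,a')\big)\,K',\qquad KV=K''\,\big(K(O,a')V\big)\,(V^{-1}K'V).
\end{equation}
The conjugated records are contractions by Statement 1, applied to $-O$ and to $O$. The middle factor is a contraction because $e^{-\beta(x-a)}\le1+e^{-\beta(x-a')}$ for all real $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:false}]
We may assume that $\tr\,\omega=1$ and $p=\tr[K\C(\omega)K^\dagger]>0$. Let $\langle\cdot\rangle$ denote expectation in the state $K\C(\omega)K^\dagger/p$. Statement 2 of Lemma~\ref{lem:record} and Jensen's inequality give $p\,e^{-\beta(\langle O^{(r)}\rangle-a_r)}\le1$ for each $r$. Taking the geometric mean with weights $w_r$,
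\begin{equation}\label{eq:after}
p\,e^{-\beta(\langle O\rangle-a)}\le1 .
\end{equation}
With $b=\beta/m$ we have $e^{bO_c}\le\openone+bO_c+b^2\openone$, so $0\le\C_c^*(e^{bO_c})\le e^{bh+b^2}\openone$. Taking the tensor product gives $\C^*(e^{\beta O})\le e^{\beta h+1/3}\openone$. Statement 1 of Lemma~\ref{lem:record} says that $K^\dagger e^{\beta O}K\le e^{\beta O}$. By Jensen's inequality again,
\begin{equation}\label{eq:before}
p\,e^{\beta\langle O\rangle}\le\tr[\C(\omega)e^{\beta O}]\le e^{\beta h+1/3}.
\end{equation}
Multiplying Eqs.~\eqref{eq:after} and~\eqref{eq:before} gives $p^2\le e^{1/3}e^{-\beta(a-h)}$.
\end{proof}

For the lower bounds we adapt the Choi-state argument of Ref.~\cite{MSW}, so that the dimension of the training set does not appear. Let $\rho_\lambda$ be a training state that depends on a random parameter $\lambda$. A \emph{posterior} is a function $p(\lambda)=\tr[J\rho_\lambda]$ with $J\ge0$ and $\EV\,p=1$.

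\begin{lemma}\label{lem:lower}
Let $\Q$ be $\epsilon$-non-signalling with marginal $\Lambda$ and binary labels, and fix an $N$-dimensional subspace of the test space. There are a probability measure $dg$, posteriors $p_g$, and operators $E_{g,0},E_{g,1}\ge0$ on the subspace, such that
\begin{equation}
\tr[E_{g,0}+E_{g,1}]=N,\qquad\int dg\,\|E_{g,0}+E_{g,1}-\openone\|\le\frac{6N^2}{\sqrt n},
\end{equation}
and such that, for every family of states $x_\lambda$ on the subspace and each label $y$,
\begin{equation}
\Big|\EV\,{\Pr}_\Lambda(y\,|\,\rho_\lambda\otimes x_\lambda)-\int dg\ \EV\big[p_g(\lambda)\,\tr(E_{g,y}x_\lambda)\big]\Big|\le\frac\epsilon2+\frac{32N^3}n .
\end{equation}
\end{lemma}

\begin{proof}
Purify $\bar\rho=\EV\rho_\lambda$ canonically, with a system $A'$ that is a copy of its support. The operators $U_\lambda=(\bar\rho^{-1/2}\rho_\lambda\bar\rho^{-1/2})^\top$ on $A'$ satisfy $\EV\,U_\lambda=\openone$, and they steer the training register to $\rho_\lambda$. Let each test input be maximally entangled, on the subspace, with a system $X_i'$. Apply $\Q$, permute the pairs $X_i'Y_i$ at random, and call the result $\omega$. By Theorem~\ref{thm:dF}, its marginal on $A'$ and two pairs is within $32N^2/n$ of some state $\int dg\,\alpha_g\otimes\phi_g^{\otimes2}$. Define $p_g(\lambda)=\tr[\alpha_gU_\lambda]$ and $E_{g,y}=N\langle y|\phi_g|y\rangle^\top$.

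Let $Z=N\,\EV[U_\lambda\otimes x_\lambda^\top]\otimes|y\rangle\langle y|$, so that $0\le Z\le N\openone$. The number $\tr[\omega_{A'X'Y}Z]$ is the probability of label $y$ when $x_\lambda$ occupies a random position and the other inputs are maximally mixed on the subspace. It is within $\epsilon/2$ of the corresponding probability for $\Lambda$. Replacing $\omega$ by its approximation changes it by at most $32N^3/n$. This proves the last claim.

Finally, let $\chi_g=\tr_Y\phi_g$. The marginal of $\omega$ on $X_1'X_2'$ is maximally mixed. Evaluating the swap operator gives $\int dg\,\tr\chi_g^2\le1/N+32N^2/n$, that is, $\int dg\,\|\chi_g-\openone/N\|_2^2\le32N^2/n$. Since $E_{g,0}+E_{g,1}=N\chi_g^\top$, the remaining claims follow by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
(a) Let $\Lambda$ perform $u$ swap tests, each between a copy of $\psi_0$ and a copy of the test state, and answer $0$ exactly when all of them pass. Its error is at most $(3/4)^u\le\epsilon/2$ for some $u=O(\log(1/\epsilon))$. Apply Theorem~\ref{thm:main}, which adds at most $\epsilon/2$ to the error. Surplus copies can be discarded, so we may take $t=k$.

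(b) For a Haar-random unit vector $z\in\mathbb C^D$, distinct monomials are orthogonal, and
\begin{equation}\label{eq:monomials}
\EV|z^\mu|^2=\frac{\mu!}{D(D+1)\cdots(D+|\mu|-1)} .
\end{equation}
For homogeneous $P$ and $P'$ of degrees $t$ and $k$, Theorem~\ref{thm:B} therefore gives $\EV|PP'|^2\ge\kappa\,\EV|P|^2\,\EV|P'|^2$, where $\kappa=\prod_{i=0}^{k-1}\frac{D+i}{D+t+i}\ge1-tk/D$.

Draw $\psi_0$ and $\psi_1$ independently from the Haar measure on $\mathbb C^D$. With one of them fixed, any posterior $p$ is a sum of terms $|P|^2$, with $P$ homogeneous of degree $t$ in the other. Hence
\begin{equation}\label{eq:flat}
\EV\big[p\,|\psi_y\rangle\langle\psi_y|^{\otimes k}\big]\ge\kappa\,\Pi/N\qquad(y=0,1),
\end{equation}
where $\Pi$ projects onto the symmetric subspace, of dimension $N\le D^k$. Now take $D=d$. Whatever outcome is obtained from the training set, Eq.~\eqref{eq:flat} shows that any binary measurement on the test instance errs with probability at least $\kappa/2$. The promise on the overlap fails with probability $2^{1-D}$, which gives the bound.

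(c) Use the ensemble of part (b) with $D=8tk$, and apply Lemma~\ref{lem:lower} on the symmetric subspace. The average error of $\Lambda$ is at most $\frac18+\frac1{16}+2^{-7}$. By Eq.~\eqref{eq:flat} and $\tr[E_{g,0}+E_{g,1}]=N$, it is at least $\frac\kappa2-\frac1{16}-32N^3/n$, with $\kappa\ge\frac78$. Thus $32N^3/n\ge\frac18$, and $n\le256D^{3k}$.

(d) Put $D=3072\,tk$ and $N=D+1$, and suppose that $n>36N^4$. Let $(\psi_0,\psi_1)$ be a Haar-random orthonormal pair in $\mathbb C^N$. For each angle $\varphi$, the vectors
\begin{equation}
\psi=\cos\varphi\,\psi_0+\sin\varphi\,\psi_1,\qquad v=-\sin\varphi\,\psi_0+\cos\varphi\,\psi_1
\end{equation}
also form a Haar-random orthonormal pair. Let $f(\varphi)$ be the average probability that $\Lambda$ answers $1$ on $\Psi=\psi^{\otimes k}$. The risk of $\Lambda$ is at most $\frac3{16}$, so $f(\pi/2)-f(0)\ge\frac58$, and $f'(\varphi)\ge\frac38$ for some $\varphi$.

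We have $d\Psi/d\varphi=\sqrt k\,\hat v$, where $\hat v$ is the normalized symmetrization of $v\otimes\psi^{\otimes(k-1)}$. So the derivative of $|\Psi\rangle\langle\Psi|$ is $\sqrt k\,(x^+-x^-)$, where $x^\pm$ projects onto $(\Psi\pm\hat v)/\sqrt2$. We can therefore fix $\varphi$ and $\psi$ such that
\begin{equation}
\EV_v\big[{\Pr}_\Lambda(1\,|\,\rho_v\otimes x^+)-{\Pr}_\Lambda(1\,|\,\rho_v\otimes x^-)\big]\ge\frac3{8\sqrt k}.
\end{equation}
Here $v$ is Haar-random in the $D$-dimensional complement of $\psi$, and $\rho_v$ is the training state. The map $v\mapsto\hat v$ is a linear isometry, so all the states $x^\pm$ lie in one subspace of dimension $N$.

The training vector is a polynomial of degree at most $2t$ in $v$. Every posterior $p$ is thus a sum of terms $|P(v)|^2$ with $\deg P\le2t$. By Eq.~\eqref{eq:monomials}, $\EV[p\,|v_1|^2]\le(2t+1)/D$ in any orthonormal coordinates, and so $\|\EV[p\,v]\|\le\sqrt{3t/D}$. Apply Lemma~\ref{lem:lower} to $x^+$ and to $x^-$. Our assumption on $n$ gives $\int dg\,\|E_{g,1}\|\le2$, and we obtain
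\begin{equation}
\frac3{8\sqrt k}\le\epsilon+\frac{64N^3}n+4\sqrt{\frac{3t}D}.
\end{equation}
The first and third terms on the right are each at most $1/(8\sqrt k)$, and the second is less than $2/N<1/(8\sqrt k)$. This contradiction shows that $n\le36N^4$.
\end{proof}

\end{document}
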